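\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathsf m}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Err}{\mathrm{Err}}
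\newcommand{\cut}{\mathrm{cut}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Network-Free Approximate Equilibria in\\ Extended Graphon Mean-Field Games with Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate equilibria supplied by graphon mean-field games are computed from a graphon and indexed by labels. We show that players who interact through their actions can do without both. We consider finite-state games with bounded Lipschitz data, $N$ players and $T$ periods, on undirected networks in the dense scaling. No single period is decisive: the aggregate shifts each transition by $O(1/T)$, and either states move slowly, or they mix and only actions enter the aggregate. Each player sees her own state and one noisy bit of her own aggregate per period. Given a public random seed, we construct one policy that is an $\epsilon$-Nash equilibrium for every player on every network, against deviators who know the network, once $N$ and $T$ exceed a polynomial in $1/\epsilon$. We assume no monotonicity, concavity, uniqueness or connectivity. Without the seed, such a policy need not exist when $T\le\log_2N-30$. If only actions enter the aggregate, a horizon polynomial in $\epsilon^{-1}\log N$ makes the seed unnecessary.
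\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A graphon mean-field game (GMFG) replaces a large network by a kernel and gives each player a label in $[0,1]$. Its main use is to produce approximate Nash equilibria of the finite game: one solves the limit problem, and each player follows the policy attached to her label. This asks a great deal of the players. A trader in the liquidation model of Amini, Cao, Dayan{\i}kl{\i}, Lauri\`ere, Shao and Sulem~\cite{ACDLSS} feels a price impact, but in practice she sees neither the network that produces it nor her position in that network. The same is true of an individual in an epidemic~\cite{ACDL}. Can such players reach an equilibrium anyway?

The model of~\cite{ACDLSS} suggests a way. It is set in discrete time and it is \emph{extended}, meaning that actions enter the aggregate. Each period therefore multiplies a vector chosen by the players by the unknown adjacency matrix, and exposes each player to one coordinate of the result. We use these multiplications to find an equilibrium during a single play of the game. There are four obstacles. The network has order $N^2$ parameters, while the number of periods should not grow with $N$. The players are anonymous, and the network may have bottlenecks at any scale. There may be many equilibria, and neighbors must select the same one. Finally, a player who knows the network may try to steer the selection.

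\paragraph{Literature review.}
Graphon games go back to~\cite{PO,CH}. Approximate equilibria of finite network games are derived from a known graphon and known labels in~\cite{CH,CK,LS,ACDLSS}. Under cut-norm convergence, \cite[Section 5]{ACDLSS} obtains approximate optimality for all but a small fraction of the players, against own-state deviations. Unknown graphons are treated by Zhang, Tan, Wang and Yang~\cite{ZTWY}. There a central learner runs a simulator over many episodes, and the game is regularized and contractive.

Distributed algorithms for aggregative and network games~\cite{KNS,PGGL} rely on monotonicity or related properties of best responses. Uncoupled procedures such as regret testing~\cite{FY,GL} do not need this structure, but in general games uncoupled procedures take time exponential in the number of players~\cite{HM}. The closest solution concept is that of Cummings, Kearns, Roth and Wu~\cite{CKRW}. They implement an approximate Nash equilibrium of a static aggregative game as an ex post equilibrium, using a mediator who collects the players' types. Their error is of order $\sqrt D\,N^{-1/3}$, up to logarithms, for a $D$-dimensional aggregate. A network game has one aggregate per player, and we have no mediator.

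Several of our tools are borrowed. That noise makes a single player strategically negligible is the idea behind~\cite{FLP,KPRU,CKRW}. We approximate the network by the greedy rank-one updates of Frieze and Kannan~\cite{FK}, and the population by multiplicative weights as in Hardt and Rothblum~\cite{HR}. We also use distributed averaging~\cite{XB} and randomly shifted rounding~\cite{SZ}. Averaging from random signs appears in~\cite{BCNPT}, and logarithmic times for noisy consensus on the complete graph appear in~\cite{CGNPST}. Our lower bound is an instance of the continuity obstruction described by Lamport~\cite{La}.

\paragraph{Contributions and structure.}
We work with finite-state games with bounded Lipschitz data, in which actions move the aggregate and no single period is decisive (Assumptions~\ref{a:reg}--\ref{a:dyn}). The data of the game are commonly known. The network and the other players' types are not. We prove three results.

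First, with a public random seed, a single policy is an $\epsilon$-Nash equilibrium on all networks as soon as $N$ and $T$ are polynomially large in $1/\epsilon$ (Theorem~\ref{t:main}). There are no exceptional players, and deviators may know the network and the whole history. To our knowledge, no earlier construction for general GMFGs dispenses with the graphon, the labels and a central coordinator. Second, if only actions enter the aggregate and $N$ is known, the seed can be removed when $T$ is polynomially large in $\epsilon^{-1}\log N$ (Theorem~\ref{t:noseed}). Third, with one-bit signals and no seed, a horizon of order $\log N$ is necessary (Theorem~\ref{t:lower}).

These results concern information and incentives. The exponents are large, and we make no claim about the players' computing time.

Section~\ref{s:model} describes the model. Section~\ref{s:exist} proves the main theorem, and Section~\ref{s:seed} studies the role of the seed. The auxiliary results are proved in Appendix~\ref{s:app}.

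\section{Network Games with Local Signals}\label{s:model}

\subsection{Preliminaries on networks}

A \emph{network} on $[N]=\{1,\dots,N\}$ is a symmetric matrix $\zeta$ with entries in $[0,1]$. We write $G=\zeta/N$, and $d=G\one$ for the vector of degrees. For $f\in\R^N$, $\av f$ is the average of its coordinates and $\av f_U$ is their average over $U\subseteq[N]$. The mass of $U$ is $\mm(U)=|U|/N$. Operations on vectors are coordinatewise, and $\cl$ is the projection onto $[-1,1]$. The oscillation of a function is $\osc=\max-\min$.

We use the following consequence of Hoeffding's lemma~\cite[Chapter 2]{BLM}. If each of $\xi_1,\dots,\xi_m$ is an average of $n$ independent variables with values in $[-1,1]$, then
\begin{equation}\label{e:hoef}
\E\max_{l\le m}|\xi_l-\E\xi_l|\le\sqrt{2\log(2m)/n}.
\end{equation}

\subsection{The model}

We use the finite game of~\cite[Section 5]{ACDLSS}, with averaged running rewards, and add private types and signals. The state space $\cX$ and the type space $\Theta$ are finite. The action space $\cA$ is a compact metric space. Player $i$ has a type $\theta_i\in\Theta$, and the initial states $X^i_0\sim\mu^{\theta_i}$ are independent. Types are assigned to players arbitrarily. In period $t\in\{0,\dots,T-1\}$ the players choose actions $a^i_t$ simultaneously, which gives the aggregates
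\[
Z^i_t=\frac1N\sum_{j=1}^N\zeta_{ij}\,\varphi_t(X^j_t,a^j_t),\qquad \varphi_t:\cX\times\cA\to[-1,1].
\]
Next states and signals are then drawn, all conditionally independently:
\[
X^i_{t+1}\sim P_t(\cdot\mid X^i_t,a^i_t,Z^i_t),\qquad Y^i_t\in\{-1,1\}\ \text{ with mean } Z^i_t/2.
\]
The total reward of player $i$ is
\[
J^i=\E\Big[\frac1T\sum_{t<T}r_t(X^i_t,a^i_t,Z^i_t)+r_T(X^i_T)\Big].
\]
We say that the game has \emph{pure action interaction} if $\varphi_t(x,a)=\varphi(a)$ for all $t,x,a$. At time $0$, all players see a \emph{public seed} and each sees her own \emph{private seed}. Seeds are independent strings of fair bits.

\begin{definition}
A \emph{local strategy} chooses a possibly randomized action from the player's type, the public seed, her private seed, and her own history of states, actions and signals. It does not depend on $\zeta$ or on the other players' types. It is \emph{seedless} if it ignores the public seed. A \emph{network-free policy} is a local strategy used by all the players.
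\end{definition}

A player who observes $Z^i_t$ exactly can simulate $Y^i_t$, so our existence results also apply to such players.

\begin{definition}
Given a network and a type assignment, a profile is an \emph{$\epsilon$-Nash equilibrium} if no player $i$ can raise $J^i$ by more than $\epsilon$. Her deviation may depend on the network, all types, all seeds, all current states, and the past states, actions and signals of everyone.
\end{definition}

\subsection{Forecasts and plans}\label{s:plans}

Suppose that the data are continuous in $(a,z)$. Fix $K<T$, let $\cS=\{K,\dots,T-1\}$ and $\cQ=[-1,1]^{\cS}$, and set $\|z\|^2=|\cS|^{-1}\sum_{t\in\cS}z_t^2$. For a \emph{forecast} $z\in\cQ$, define $V_T(\cdot\,;z)=r_T$ and
\begin{equation}\label{e:bell}
V_t(x;z)=\max_{a\in\cA}\Big\{\frac1T r_t(x,a,z_t)+\sum_{x'}P_t(x'\mid x,a,z_t)V_{t+1}(x';z)\Big\},\qquad t\in\cS.
\end{equation}
Let $\Pi(z)\subseteq\cA^{\cS\times\cX}$ be the set of Markov policies attaining the maximum at every $(t,x)$. A \emph{plan} is a forecast $z$ together with a finitely supported lottery on $\Pi(z)$. Its \emph{output} for type $\theta$ is the path
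\[
b_t=\E\,\varphi_t(X_t,\pi_t(X_t)),\qquad t\in\cS,
\]
where $\pi$ is drawn from the lottery, $X_K\sim\mu^\theta$ independently, and $X$ evolves under $\pi$ and $z$.

Let $B^\theta(z)\subseteq\cQ$ be the set of outputs of plans with forecast $z$. It is nonempty and convex. The correspondence $\Pi$ has a compact graph, and the output of a single policy is continuous in $(\pi,z)$. By Carath\'eodory's theorem, $B^\theta$ therefore has a closed graph.

Suppose that each player has a plan with forecast $z^i$ and output $b^i$, and write $(Gb)^i=N^{-1}\sum_j\zeta_{ij}b^j$. The conditions
\begin{equation}\label{e:gmfe}
b^i\in B^{\theta_i}(z^i),\qquad z^i=(Gb)^i
\end{equation}
are the forward-backward system of~\cite[Theorem 2.4]{ACDLSS} on $\cS$, for the step graphon of $\zeta$, with lotteries allowed. The players will solve~\eqref{e:gmfe} approximately without seeing $G$.

\section{Existence of Network-Free Equilibria}\label{s:exist}

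\subsection{Assumptions and preliminary results}

Fix $L\ge2$. Throughout, $C$ denotes constants depending only on $L$, and $c$ denotes absolute constants. Both may change from line to line.

\begin{assumption}[Regularity]\label{a:reg}
We have $\log|\Theta|\le L$ and $|r_t|,|r_T|\le L$. The functions $\varphi_t,r_t,P_t$ are continuous in $a$, and for $z,z'\in[-1,1]$,
\[
|r_t(x,a,z)-r_t(x,a,z')|\le L|z-z'|,\qquad
\dtv\big(P_t(\cdot\mid x,a,z),P_t(\cdot\mid x,a,z')\big)\le\frac LT|z-z'|.
\]
\end{assumption}

\begin{assumption}[Actions move the aggregate]\label{a:lev}
For all $\theta$ and all $t<T/L$,
\[
\kappa^\theta_t:=\frac12\sum_x\mu^\theta(x)\osc\varphi_t(x,\cdot)\ge\frac1L.
\]
\end{assumption}

\begin{assumption}[No period is decisive]\label{a:dyn}
One of the following holds.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Slow states: $P_t(x\mid x,a,z)\ge1-L/T$ for all $t,x,a,z$.
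\item Mixing states: the game has pure action interaction, and for all $t,x,x',a,a',z$,
\[
\dtv\big(P_t(\cdot\mid x,a,z),P_t(\cdot\mid x',a',z)\big)\le1-1/L.
\]
\end{enumerate}
\end{assumption}

\begin{example}
Discretize a continuous-time finite-state game with $T$ steps on a fixed time interval. If its jump rates and rewards are bounded, continuous in $a$ and Lipschitz in $z$, then Assumptions~\ref{a:reg} and~\ref{a:dyn}(a) hold with $L$ independent of $T$, however strong the interaction. This includes the liquidation model of~\cite[Section 6]{ACDLSS} on a fixed inventory grid. After rescaling, that model has $\varphi(a)=a$, so Assumption~\ref{a:lev} holds too. It also includes epidemic models with $\varphi(x,a)=a\one_{\{x=\text{infected}\}}$, provided every type is initially infected with positive probability. Case (b) includes long games with order-one transitions that do not depend on the aggregate.
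\end{example}

The first $K$ periods will be used for communication, where $1\le K\le\min\{N,T/L\}$. Let $\cI$ be the collection of all seeds and all signals $Y^j_t$ with $t<K$, and put
\[
\varrho=(K/N+K/T)^{1/4}.
\]
The first lemma says that a few players have almost no effect on $\cI$.

\begin{lemma}\label{l:few}
Suppose Assumption~\ref{a:reg} holds and all players, except at most one deviator, use a given network-free policy.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $S$ be a set of at most three players that contains the deviator. The law of $((X^j_0)_{j\in S},\cI)$ is within total variation $C\varrho^2$ of $\bigotimes_{j\in S}\mu^{\theta_j}\otimes\Lambda_S$, where $\Lambda_S$ does not depend on the deviation.
\item For all functions $\psi^j(x,\cI)$ with values in $[-1,1]$ and all $k\in[N]$,
\[
\E\Big|\frac1N\sum_j\zeta_{kj}\Big(\psi^j(X^j_0,\cI)-\sum_x\mu^{\theta_j}(x)\psi^j(x,\cI)\Big)\Big|\le C\varrho.
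\]
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{p:few}.\end{proof}

We now separate communication from the game.

\begin{definition}
A \emph{protocol} is a fixed finite sequence of rounds and coins. In a \emph{round}, each player $i$ sends $f^i\in[-1,1]$ and receives $y^i\in[-1,1]$. In a \emph{coin}, she receives a bit $s^i$. What she sends, and her final decision, are functions of her type and of what she has received. These functions are the same for all players.

A round has \emph{accuracy} $\delta$ if $\E|y^i-(Gf)^i|\le\delta$ for all $i$. A coin has \emph{accuracy} $\delta$ if the vector $s$ is independent of everything sent or received before, each $s^i$ is uniform on $\{0,1\}$, and
\[
\frac1{N^2}\sum_{i,j}\zeta_{ij}\,\PP(s^i\ne s^j)\le\delta.
\]
\end{definition}

Received values will range over finite sets, so no question of measurability arises. An unused bit of the public seed is a coin of accuracy $0$. Rounds are provided by the next lemma.

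\begin{lemma}\label{l:round}
Suppose Assumptions~\ref{a:reg}--\ref{a:dyn} hold. For any block of $n$ consecutive periods before $K$, there is a network-free rule, independent of $N$, that carries out a round of accuracy $C(n^{-1/2}+\varrho)$ when nobody deviates. Each message may be any function of the sender's type, seeds and signals before the block.
\end{lemma}
\begin{proof}See Section~\ref{p:round}.\end{proof}

The core of the paper is the following distributed fixed-point result.

\begin{proposition}\label{p:prot}
Let $\cS$ be any nonempty finite set and $\log|\Theta|\le L$. Let $B^\theta$, $\theta\in\Theta$, be correspondences from $\cQ$ to $\cQ$ with nonempty convex values and closed graphs. For $\epsilon\in(0,1)$ there are an integer $M=M(\epsilon,L)\le C\epsilon^{-c}$ and a protocol with at most $M$ rounds and $M$ coins, at the end of which each player holds $z^i\in\cQ$ and $b^i\in B^{\theta_i}(z^i)$. For every $N$, network and type assignment, if all rounds and coins have accuracy $1/M$, then
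\[
\E\,\|(Gb)^i-z^i\|\le\epsilon\qquad\text{for every }i\in[N].
\]
\end{proposition}
\begin{proof}See Section~\ref{p:protproof}.\end{proof}

Here is the idea. If the players could compute population averages, they could build a common finite model of the game, solve it, test the solution and improve the model. Bottlenecks prevent this, so they average locally and round the results. Players who obtain different results stop listening to one another, and each group starts again. Random rounding severs few edges. A group that remains large cannot lose much mass in every attempt, and in an attempt where it loses little, its averages are correct.

\subsection{Existence theorem}

\begin{theorem}\label{t:main}
There are $C=C(L)$ and an absolute constant $c$ with the following property. Let $\epsilon\in(0,1)$, and consider a game satisfying Assumptions~\ref{a:reg}--\ref{a:dyn} with $T\ge C\epsilon^{-c}$. There is a network-free policy, which uses the public seed and does not depend on $N$, such that for every $N\ge C\epsilon^{-c}$, every network and every type assignment:
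\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the policy is an $\epsilon$-Nash equilibrium;
\item from a time $K=K(\epsilon,L)\le\epsilon T$ on, every player $i$ follows a plan whose forecast satisfies $\frac1T\sum_{t\in\cS}\E|Z^i_t-z^i_t|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Definition of the policy.}
Let $\epsilon'=\epsilon/C_1$, where $C_1=C_1(L)\ge1$ is chosen at the end, and let $M=M(\epsilon',L)$. Take $n$ to be a sufficiently large multiple of $M^2$, and $K=Mn$. If $N,T\ge C\epsilon^{-c}$, then $K\le\min\{N,T/L\}$, $\varrho\le\epsilon'$, and Lemma~\ref{l:round} gives rounds of accuracy $1/M$. In particular $K\le\epsilon T$.

Define $B^\theta$ as in Section~\ref{s:plans} with this $K$. This is not circular, since $M$ does not depend on the correspondences. Before time $K$, the players run the protocol of Proposition~\ref{p:prot}, padded to $M$ rounds, taking their coins from the public seed. At time $K$, player $j$ picks a plan with forecast $z^j$ and output $b^j$ by a fixed rule. She draws $\pi^j$ from its lottery with fresh randomness and follows $\pi^j$ until the end.

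\medskip\noindent\textbf{Step 2. Effect of a deviation on the plans.}
Let player $i$ use an arbitrary strategy, possibly the prescribed one. Define her plan to be the one that the protocol computes from her type, seeds and signals, whether or not she uses it. All plans are then functions of $\cI$. By Lemma~\ref{l:few}(i) with $S=\{i\}$, the deviation changes the law of $(X^i_0,\cI)$ by at most $C\varrho^2$ in total variation. Hence, under the deviation,
\begin{equation}\label{e:res}
\frac1T\sum_{t\in\cS}\E|(Gb_t)^k-z^k_t|\le\E\|(Gb)^k-z^k\|\le C\epsilon',\qquad k\in[N].
\end{equation}

\medskip\noindent\textbf{Step 3. The realized aggregates.}
For each $j$, let $\tilde X^j$ start from $\tilde X^j_K=X^j_0$ and evolve under $\pi^j$ and $z^j$. For $j\neq i$, couple each of its transitions maximally with that of $X^j$, independently over $j$ given the past. The process $\tilde X^i$ is run independently. Conditionally on the history up to the draws of the $\pi^j$, the pairs $(\pi^j,\tilde X^j)$ are independent. The conditional mean of $\varphi_t(\tilde X^j_t,\pi^j_t(\tilde X^j_t))$ has the form $\psi^j(X^j_0,\cI)$, and its $\mu^{\theta_j}$-average is $b^j_t$. A variance bound and Lemma~\ref{l:few}(ii) give
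\[
\E\Big|\frac1N\sum_j\zeta_{kj}\varphi_t(\tilde X^j_t,\pi^j_t(\tilde X^j_t))-(Gb_t)^k\Big|\le N^{-1/2}+C\varrho.
\]
Put $p_t=N^{-1}\sum_{j\ne i}\PP(X^j_t\ne\tilde X^j_t)$ and $e^k_t=\E|Z^k_t-z^k_t|$. The last display and Assumption~\ref{a:reg} yield
\begin{equation}\label{e:rec}
e^k_t\le2p_t+C\varrho+\E|(Gb_t)^k-z^k_t|,\qquad p_{t+1}\le\chi p_t+\frac LT\av{e_t},
\end{equation}
where $\chi=1$ in case (a) of Assumption~\ref{a:dyn} and $\chi=1-1/L$ in case (b).

In case (a), $p_K\le LK/T$, so \eqref{e:res}, \eqref{e:rec} and Gronwall's lemma give $p_t\le C\epsilon'$. In case (b), the bound $e^k_t\le2$ gives $p_t\le\chi^{t-K}+2L^2/T$. In both cases $\frac1T\sum_tp_t\le C\epsilon'$, and therefore
\begin{equation}\label{e:agg}
\frac1T\sum_{t\in\cS}\E|Z^k_t-z^k_t|\le C\epsilon',\qquad k\in[N].
\end{equation}

\medskip\noindent\textbf{Step 4. Comparison of rewards.}
Write $V_t=V_t(\cdot\,;z^i)$, so that $|V_t|\le2L$. By~\eqref{e:bell} and Assumption~\ref{a:reg}, for $t\in\cS$,
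\[
\E\Big[\frac1Tr_t(X^i_t,a^i_t,Z^i_t)+V_{t+1}(X^i_{t+1})-V_t(X^i_t)\Big]\le\frac CT\,e^i_t.
\]
If player $i$ follows the policy, the left side is also at least $-Ce^i_t/T$. The rewards before time $K$ total at most $LK/T$ in absolute value.

Next, $\E|V_K(X^i_K)-V_K(X^i_0)|\le CK/T$. In case (a) this holds because $\PP(X^i_K\ne X^i_0)\le LK/T$. In case (b) we have $\osc V_t\le2L/T+\chi\osc V_{t+1}$ and $T-K\ge T/2$, so $\osc V_K\le C/T$.

Summing over $t$ and using~\eqref{e:agg}, we obtain
\[
J^i\le\E\,V_K(X^i_0;z^i)+C\epsilon'
\]
for every strategy, and $J^i\ge\E\,V_K(X^i_0;z^i)-C\epsilon'$ for the prescribed one. The variable $V_K(X^i_0;z^i)$ is a bounded function of $(X^i_0,\cI)$. By Step 2, a deviation changes its expectation by at most $C\epsilon'$. The gain from deviating is thus at most $C\epsilon'$. Taking $C_1$ large proves (i), and~\eqref{e:agg} proves (ii).
\end{proof}

\begin{remark}
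Let $\Gamma_\zeta$ be the step graphon of $\zeta$, let $\Gamma$ be any graphon, and extend the plans to step functions of $u\in[0,1]$. Since $|b|\le1$,
\[
\E\int_0^1\frac1T\sum_{t\in\cS}\Big|z^u_t-\int_0^1\Gamma(u,v)b^v_t\,dv\Big|du\le\epsilon+\|\Gamma-\Gamma_\zeta\|_{L^\infty\to L^1}.
\]
The last norm is equivalent to the cut norm. In this sense, the players follow an approximate graphon mean-field equilibrium of every graphon close to their network.
\end{remark}

\section{Equilibria without a Public Seed}\label{s:seed}

\subsection{Existence for polylogarithmic horizons}

The public seed was used only to supply coins. The players can manufacture coins by amplifying fluctuations of size $N^{-1/2}$.

\begin{lemma}\label{l:coin}
Suppose Assumptions~\ref{a:reg} and~\ref{a:lev} hold and the game has pure action interaction. Let $\delta\in(0,1)$ and $N\ge C\delta^{-c}$. There is a seedless network-free rule, depending on $N$, that takes at most $C(\delta^{-1}\log N)^c$ periods and produces a coin of accuracy $\delta$ on every network when nobody deviates. Each player's bit is a function of her private seed and her signals.
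\end{lemma}
\begin{proof}See Section~\ref{p:coin}.\end{proof}

\begin{theorem}\label{t:noseed}
There are $C=C(L)$ and an absolute constant $c$ with the following property. Suppose Assumptions~\ref{a:reg}--\ref{a:dyn} hold and the game has pure action interaction. Let $\epsilon\in(0,1)$, $N\ge C\epsilon^{-c}$ and $T\ge C(\epsilon^{-1}\log N)^c$. Then there is a seedless network-free policy, depending on $N$, that is an $\epsilon$-Nash equilibrium for every network on $[N]$ and every type assignment.
\end{theorem}

\begin{proof}
In Step 1 of the proof of Theorem~\ref{t:main}, produce each coin by Lemma~\ref{l:coin} with $\delta=1/M$. Communication now takes $K\le C(\epsilon^{-1}\log N)^c$ periods. The requirements of that step hold as soon as $\min\{N,T\}\ge CK(M/\epsilon')^4$. Any fixed power of $\log N$ is $O(\sqrt N)$, so this follows from the hypotheses after enlarging $C$ and $c$. Messages and plans remain functions of $\cI$, and Steps 2--4 are unchanged.
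\end{proof}

\subsection{Nonexistence below a logarithmic horizon}

Consider the following investment game, with one type. Let $\cX=\{0,1\}$, $\cA=[0,1]$, $X^i_0=0$, $r_T=0$ and $T_1=\lceil T/2\rceil$.
\begin{itemize}
\item For $t<T_1$, let $\varphi_t=a$ and $r_t=0$. The state moves from $0$ to $1$ with probability $a/T$, and $1$ is absorbing.
\item For $t\ge T_1$, the state is frozen, $\varphi_t=(1+x)/2$ and $r_t=x(z-1/4)$.
\end{itemize}
Assumptions~\ref{a:reg}, \ref{a:lev} and~\ref{a:dyn}(a) hold with $L=2$, so Theorem~\ref{t:main} applies to this game.

\begin{theorem}\label{t:lower}
Let $2\le T\le\log_2N-30$. In the investment game, no profile of seedless local strategies is a $10^{-4}$-Nash equilibrium on all the constant networks $\zeta\equiv\lambda$, $\lambda\in[0,1]$. The strategies may differ between players and may depend on $N$.
\end{theorem}

\begin{proof}
Fix a profile. Let $\bar X=\av{X_{T_1}}$, and let $m(\lambda)=\E\bar X$ on the network $\zeta\equiv\lambda$.

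\medskip\noindent\textbf{Step 1. Continuity and concentration.}
Realize the private seed, actions, transitions and signals of player $j$ from a family $U^j$ of independent uniform variables, each signal being obtained by thresholding one of them. Run the game with the same $U$ for $\lambda$ and $\lambda'$. While the histories agree, a signal differs with probability at most $|\lambda-\lambda'|/4$. Hence $m$ is continuous.

Now fix $\lambda$, and compare two runs that differ only by a resampling of $U^j$, or only by the strategy of player $j$. Let $D_t$ count $j$ together with the players whose signals before $t$ differ in the two runs. All other players have the same states and actions up to time $t$, so the aggregates differ by at most $D_t/N$. Given the past, $D_{t+1}-D_t$ is thus dominated by a binomial variable with parameters $N$ and $D_t/(4N)$. It follows that
\[
\E D_{t+1}^2\le\E\big[\tfrac{25}{16}D_t^2+\tfrac14D_t\big]\le2\,\E D_t^2.
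\]
The two values of $\bar X$ therefore have mean squared difference at most $2^T/N^2$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} gives $\operatorname{Var}\bar X\le2^T/N$. Under the profile, or under any unilateral deviation, we conclude that
\[
\E|\bar X-m(\lambda)|\le2\sqrt{2^T/N}\le10^{-4}.
\]

\medskip\noindent\textbf{Step 2. No continuous selection.}
Suppose that the profile is a $10^{-4}$-Nash equilibrium for every $\lambda$. Put $g(\lambda)=\lambda(1+m(\lambda))/2-1/4$. By Step 1, whatever player $i$ does,
\[
\Big|\frac T{T-T_1}J^i-g(\lambda)\,\PP(X^i_{T_1}=1)\Big|\le\tfrac12\cdot10^{-4}.
\]
She can make this probability equal to $0$, or to $p=1-(1-1/T)^{T_1}\ge0.39$. Since $T/(T-T_1)\le3$, averaging the Nash inequalities over $i$ gives
\[
-m(\lambda)g(\lambda)\le10^{-3},\qquad(p-m(\lambda))g(\lambda)\le10^{-3}.
\]
As $g(0)=-1/4$ and $g(1)\ge1/4$, we get $m(0)<0.1$ and $m(1)>0.3$. By continuity there are $\lambda_1<\lambda_2$ with $m(\lambda_1)=0.1$ and $m(\lambda_2)=0.3$. The first inequality gives $0.55\lambda_1\ge0.24$, so $\lambda_1>0.43$. The second gives $0.65\lambda_2\le0.262$, so $\lambda_2<0.41$. This is a contradiction.
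\end{proof}

\begin{remark}
Neither Assumption~\ref{a:lev} nor Assumption~\ref{a:dyn} can simply be dropped from Theorem~\ref{t:main}. In the investment game, either set $\varphi_t=0$ for $t<T_1$, or let the only transition occur at $t=0$, with probability $a$. Investment then cannot depend on $\lambda$, even with a public seed. Yet reaching state $1$ costs at least $1/12$ when $\lambda=0$ and earns at least $1/12$ when $\lambda=1$.

We do not know whether a horizon $C(\epsilon,L)\log N$ suffices without a seed, or whether Theorem~\ref{t:noseed} holds without pure action interaction.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ACDLSS} H. Amini, Z. Cao, G. Dayan{\i}kl{\i}, M. Lauri\`ere, K. Shao, A. Sulem. Extended graphon mean-field games in discrete time. arXiv:2609.04737, 2026.
\bibitem{ACDL} A. Aurell, R. Carmona, G. Dayan{\i}kl{\i}, M. Lauri\`ere. Finite state graphon games with applications to epidemics. \emph{Dyn. Games Appl.} 12, 2022.
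\bibitem{BCNPT} L. Becchetti, A. Clementi, E. Natale, F. Pasquale, L. Trevisan. Find your place: simple distributed algorithms for community detection. \emph{SIAM J. Comput.} 49, 2020.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CH} P. E. Caines, M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.} 59, 2021.
\bibitem{CGNPST} A. Clementi, L. Gual\`a, E. Natale, F. Pasquale, G. Scornavacca, L. Trevisan. Consensus vs broadcast, with and without noise. \emph{ITCS}, 2020.
\bibitem{CK} K. Cui, H. Koeppl. Learning graphon mean field games and approximate Nash equilibria. \emph{ICLR}, 2022.
\bibitem{CKRW} R. Cummings, M. Kearns, A. Roth, Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. \emph{WINE}, 2015. arXiv:1407.7740.
\bibitem{FY} D. P. Foster, H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theor. Econ.} 1, 2006.
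\bibitem{FK} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{FLP} D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory} 79, 1998.
\bibitem{GL} F. Germano, G. Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games Econom. Behav.} 60, 2007.
\bibitem{HR} M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{HM} S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games Econom. Behav.} 69, 2010.
\bibitem{KPRU} M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. \emph{ITCS}, 2014.
\bibitem{KNS} J. Koshal, A. Nedi\'c, U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. \emph{Oper. Res.} 64, 2016.
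\bibitem{LS} D. Lacker, A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{La} L. Lamport. Buridan's principle. \emph{Found. Phys.} 42, 2012.
\bibitem{PGGL} F. Parise, S. Grammatico, B. Gentile, J. Lygeros. Distributed convergence to Nash equilibria in network and average aggregative games. \emph{Automatica} 117, 2020.
\bibitem{PO} F. Parise, A. Ozdaglar. Graphon games: a statistical framework for network games and interventions. \emph{Econometrica} 91, 2023.
\bibitem{SZ} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{XB} L. Xiao, S. Boyd. Fast linear iterations for distributed averaging. \emph{Systems Control Lett.} 53, 2004.
\bibitem{ZTWY} F. Zhang, V. Y. F. Tan, Z. Wang, Z. Yang. Learning regularized graphon mean-field games with unknown graphons. arXiv:2310.17531, 2023.
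\end{thebibliography}

\appendix
\section{Proofs of Propositions and Lemmas}\label{s:app}

\subsection{Proof of Lemma~\ref{l:few}}\label{p:few}

(i) Consider an auxiliary system with the same strategies, in which all signals and transitions are driven by
\[
\bar Z^k_t=\frac1N\sum_{j\notin S}\zeta_{kj}\varphi_t(X^j_t,a^j_t)
\]
in place of $Z^k_t$. In this system the seeds, all the signals, and the states and actions of the players outside $S$ evolve autonomously. So $\cI$ is independent of $(X^j_0)_{j\in S}$, and its law $\Lambda_S$ does not depend on the deviation.

Let $\mathsf h(p,q)=1-\int\sqrt{dp\,dq}$ be the squared Hellinger distance, which satisfies $\mathsf h\le\dtv\le\sqrt{2\mathsf h}$. Suppose that two laws are built by successive draws, and that the conditional laws of the $m$-th draw have $\mathsf h\le h_m$ for every history. Integrating out the draws from last to first shows that the two laws have $\mathsf h\le\sum_mh_m$.

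For a given history, the action draws agree in the two systems, and $|Z^k_t-\bar Z^k_t|\le3/N$. A transition thus contributes at most $3L/(NT)$. A signal has success probabilities $p,q\in[1/4,3/4]$ in the two systems, so it contributes at most $(p-q)^2\le N^{-2}$. There are $NK$ draws of each kind. Hence $\mathsf h\le K/N+3LK/T$, which proves (i).

(ii) Let $\xi^j$ be the centered term in the sum, so that $|\xi^j|\le2$. For $j\ne j'$, apply (i) to the set consisting of $j$, $j'$ and the deviator. Under the product law, $\xi^j\xi^{j'}$ has mean zero. Thus $|\E\xi^j\xi^{j'}|\le C\varrho^2$, and the weighted average has second moment at most $4/N+C\varrho^2\le C\varrho^2$. \qed

\subsection{Proof of Lemma~\ref{l:round}}\label{p:round}

Let $a^+_t(x)$ maximize and $a^-_t(x)$ minimize $\varphi_t(x,\cdot)$. Let $m^\theta_t$ be the $\mu^\theta$-average of the midpoint of the two extreme values. Applying~\eqref{e:hoef} to random signs, we can fix $\sigma_t\in\{-1,1\}$ on the block such that
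\[
\Big|\frac1n\sum_t\sigma_tm^\theta_t\Big|\le Cn^{-1/2}\qquad\text{for all }\theta.
\]
To send $f^j$, player $j$ plays, independently in each period of the block,
\begin{equation}\label{e:send}
a^\pm_t(X^j_t)\quad\text{with probability}\quad\frac12\Big(1\pm\frac{\sigma_tf^j}{L\kappa^{\theta_j}_t}\Big).
\end{equation}
These are probabilities by Assumption~\ref{a:lev}. Player $i$ receives $y^i=\cl(\hat y^i)$, where $\hat y^i=\frac{2L}n\sum_t\sigma_tY^i_t$.

Given the past and the current states, the variables $\varphi_t(X^j_t,a^j_t)$ are independent. Their means have the form $\psi^j(X^j_t,\cI)$, and the $\mu^{\theta_j}$-average of $\psi^j(\cdot,\cI)$ is $m^{\theta_j}_t+\sigma_tf^j/L$. Replacing $X^j_t$ by $X^j_0$ costs at most $2LK/T$ in expectation in case (a) of Assumption~\ref{a:dyn}. It costs nothing in case (b), where $\psi^j$ does not depend on the state. A variance bound and Lemma~\ref{l:few}(ii) now give
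\[
\E|Z^i_t-\hat Z^i_t|\le C\varrho,\qquad\hat Z^i_t:=\frac1N\sum_j\zeta_{ij}\big(m^{\theta_j}_t+\sigma_tf^j/L\big).
\]
Finally,
\begin{equation}\label{e:dec}
\hat y^i-(Gf)^i=\frac Ln\sum_t\sigma_t(2Y^i_t-Z^i_t)+\frac Ln\sum_t\sigma_t(Z^i_t-\hat Z^i_t)+\frac LN\sum_j\zeta_{ij}\,\frac1n\sum_t\sigma_tm^{\theta_j}_t.
\end{equation}
The first sum consists of bounded martingale differences. The three terms therefore have expected absolute values at most $Cn^{-1/2}$, $C\varrho$ and $Cn^{-1/2}$. Clipping does not increase the error. \qed

\subsection{Proof of Proposition~\ref{p:prot}}\label{p:protproof}

Fix $\gamma$ such that $1/\gamma\ge4$ is an integer, and put $\eta=\gamma^3$ and $\bar k=\gamma^{-2}$. We call a quantity \emph{polynomial} if it is at most $C\gamma^{-c}$. We construct a protocol of polynomial length with error $C\gamma^{1/8}$.

\subsubsection{Test times}

\begin{lemma}\label{l:test}
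Let $\cD\subseteq\cQ$ be finite and $m\ge2\gamma^{-2}\log(2|\cD|^2)$. There are \emph{test times} $t_1,\dots,t_m\in\cS$ such that
\[
\|v-v'\|^2\le\frac1m\sum_{l=1}^m(v_{t_l}-v'_{t_l})^2+4\gamma\qquad\text{for all }v,v'\in\conv(\cD\cup\{0\}).
\]
\end{lemma}
\begin{proof}
Draw the times independently and uniformly. By~\eqref{e:hoef}, for some outcome and all $v,v'\in\cD$, the sample average of $v_tv'_t$ is within $\gamma$ of its average over $\cS$. By bilinearity this extends to $\conv(\cD\cup\{0\})$. Expand the square.
\end{proof}

Repeated test times are treated as distinct below.

\subsubsection{Solving the game with population averages}

In a \emph{query}, each player submits $f^i\in[-1,1]$. She gets a \emph{local answer} $y^i\in[-1,1]$ and an \emph{average answer} $q^i$. Each player also has a \emph{flag} $\iota^i\in\{0,1\}$. Queries and flags are implemented in Section~\ref{s:impl}.

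A \emph{tag} of depth $k$ is a tuple
\[
\phi=(\theta,\iota,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k),\qquad\alpha_l\in\{-1,1\},\quad\beta_l\in\gamma\mathbb Z\cap[-1,1].
\]
Let $\Phi_k$ be the set of such tags. The number $\ell=\log|\Phi_{\bar k}|$ is polynomial. A \emph{model} is a depth $k\le\bar k$ together with a probability $\nu$ on $\Phi_k$. By Kakutani's theorem on $\cQ^{\Phi_k}$, each model has paths $b(\phi)\in\cQ$ and $u(\phi)\in\R^{\cS}$ such that
\begin{equation}\label{e:model}
u_t(\phi)=\gamma\sum_{l\le k}\alpha_l\,\nu[\beta_lb_t],\qquad b(\phi)\in B^\theta\big(\iota\cl(u(\phi))\big).
\end{equation}
Here $\nu[\beta_lb_t]=\sum_{\phi'}\nu(\phi')\beta'_lb_t(\phi')$. For each model, fix one solution. Also fix test times for the set $\cD=\{b(\phi),\cl(u(\phi)):\phi\in\Phi_k\}$, using the same polynomial number of times for all models.

In an \emph{attempt}, a player starts with the tag $(\theta_i,\iota^i)$ and the uniform model of depth $0$. She then performs $\bar k(\lceil2\ell/\eta^2\rceil+1)$ iterations. In each iteration she evaluates $b$ and $u$ at her own tag, and for each test time $t$ she makes the following $\bar k+2$ queries:
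\begin{itemize}
\item $b_t$, whose local answer is denoted by $y_t$;
\item the \emph{residual} $\frac12|y_t-\cl(u_t)|$, whose average answer is denoted by $q_t$;
\item $\beta_lb_t$ for $l=1,\dots,\bar k$ (with $\beta_l=0$ for $l>k$), whose average answers are denoted by $q_{t,l}$.
\end{itemize}
She then applies the first applicable rule below, breaking ties in a fixed order.
\begin{enumerate}[label=(R\arabic*)]
\item If $q_t\le2\gamma$ for all test times, she \emph{succeeds}. She keeps the pair $z=\iota\cl(u)$ and $b$, and submits $0$ in all later queries.
\item If $|q_{t,l}-\nu[\beta_lb_t]|>2\eta$ for some $t$ and $l\le k$, she replaces $\nu$ by the probability proportional to $\nu e^{\eta\psi}$. Here $\psi=\pm\beta_lb_t$, with the sign of $q_{t,l}-\nu[\beta_lb_t]$.
\item If $k<\bar k$, she picks $t$ with $q_t>2\gamma$. She appends to her tag $\alpha_{k+1}=\operatorname{sign}(y_t-u_t)$, with $\operatorname{sign}0=1$, and a nearest grid point $\beta_{k+1}$ to $b_t$. She moves to the uniform model of depth $k+1$.
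\end{enumerate}
Her model, and whether she has succeeded, depend only on her average answers. The schedule of queries is the same for everyone. In particular, every player submits a nonnegative number in a residual query.

\begin{lemma}\label{l:learn}
Let $U$ be a nonempty set of players who get the same average answers in an attempt, and let $(Hf)^i=N^{-1}\sum_{j\in U}\zeta_{ij}f^j$. Suppose that every query satisfies
\begin{equation}\label{e:acc}
\av{|y-Hf|}_U\le\eta,\qquad|q-\av f_U|\le\eta.
\end{equation}
Then the players of $U$ succeed in this attempt.
\end{lemma}

\begin{proof}
We first count the uses of (R2) at a fixed depth. Let $\nu^*$ be the empirical law of the tags in $U$. When (R2) applies, $\nu^*[\psi]-\nu[\psi]\ge\eta$. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(\nu^*\|\nu)$ changes by
\[
-\eta\nu^*[\psi]+\log\nu[e^{\eta\psi}]\le-\eta(\nu^*[\psi]-\nu[\psi])+\eta^2/2\le-\eta^2/2.
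\]
It starts at no more than $\ell$. So (R2) is used at most $2\ell/\eta^2$ times at each depth.

We next count the uses of (R3). On $U\times U$ define the kernel
\[
\Delta_k(i,j)=\mm(U)\zeta_{ij}-\gamma\sum_{l\le k}\alpha^i_l\beta^j_l.
\]
Let $(\Delta_kf)^i=\av{\Delta_k(i,\cdot)f}_U$, and let $|\Delta_k|_2$ be the root mean square of its entries. We show by induction that $|\Delta_k|_2^2\le1-3k\gamma^2$. This is clear for $k=0$.

Suppose (R3) is used at depth $k$ with time $t$, and write $\alpha,\beta$ for the new entries. Since (R2) does not apply, $|\av{\beta_lb_t}_U-\nu[\beta_lb_t]|\le3\eta$ for $l\le k$. By~\eqref{e:model}, $\Delta_kb_t$ is then within $3\eta\gamma k\le3\gamma^2$ of $Hb_t-u_t$ in every coordinate. Moreover,
\[
\av{\alpha(y_t-u_t)}_U\ge\av{|y_t-\cl(u_t)|}_U\ge4\gamma-2\eta.
\]
Together with~\eqref{e:acc}, this gives $\av{\alpha\,\Delta_kb_t}_U\ge4\gamma-3\eta-3\gamma^2\ge3\gamma$. Since $|\Delta_k|_2\le1$ and $|\beta-b_t|\le\gamma$, we get $\av{\alpha\,\Delta_k\beta}_U\ge2\gamma$. Hence
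\[
|\Delta_{k+1}|_2^2\le|\Delta_k|_2^2-2\gamma\av{\alpha\,\Delta_k\beta}_U+\gamma^2\le|\Delta_k|_2^2-3\gamma^2.
\]
The depth thus never exceeds $\bar k/3$. Some rule applies in every iteration, and the two counts force (R1) to apply before the attempt ends.
\end{proof}

\subsubsection{Local averaging}

Let $\zeta'$ be a possibly random network, with $G'=\zeta'/N$ and $d'=G'\one$. Put
\[
W=I-\tfrac12\big(\diag(d')-G'\big).
\]
This matrix is symmetric and stochastic. Its spectrum lies in $[0,1]$, because its diagonal entries are at least $1/2$. Given $f\in[-1,1]^N$, define $g_0=f$ and
\begin{equation}\label{e:gossip}
g_{s+1}=\cl\big(g_s+\tfrac12(y_s-\hat d\,g_s)\big),\qquad s<n,
\end{equation}
where $\hat d$ is an estimate of $d'$ and $y_s$ is an estimate of $G'g_s$.

\begin{lemma}\label{l:gossip}
If each coordinate of these estimates has expected absolute error at most $2\delta$, then
\begin{equation}\label{e:g1}
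\E\av{|g_n-W^nf|}\le2n\delta,\qquad\E\frac1{N^2}\sum_{i,j}\zeta'_{ij}|g^i_n-g^j_n|\le\sqrt{2/n}+4n\delta.
\end{equation}
Moreover, for $f\ge0$ and any set $U$,
\begin{equation}\label{e:g2}
\av{\one_Uf}^2\le\av{\one_Uf\cdot W^nf}.
\end{equation}
\end{lemma}

\begin{proof}
We have $W^sf\in[-1,1]^N$, and $W$ does not increase the mean absolute value of a vector. So each step of~\eqref{e:gossip} adds at most $2\delta$ to the expected error. For $v=W^nf$,
\[
\frac1{N^2}\sum_{i,j}\zeta'_{ij}(v^i-v^j)^2=4\av{v\,(I-W)v}\le4\max_{0\le x\le1}x^{2n}(1-x)\le\frac2n.
\]
The Cauchy--Schwarz and triangle inequalities complete the proof of~\eqref{e:g1}.

Let $F=\one_Uf$. The matrix $W^n$ is positive semidefinite and fixes constants, so $\av F^2\le\av{F\,W^nF}$. Its entries are nonnegative, so $W^nF\le W^nf$. This gives~\eqref{e:g2}.
\end{proof}

\subsubsection{The protocol}\label{s:impl}

\noindent\textbf{Step 1. Construction.}
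The protocol has parameters $n$, $p$ and $\delta$, chosen in Step 2. We assume that rounds and coins have accuracy $\delta$.

In the first round everyone sends $1$, and player $i$ receives an estimate $\tilde d^i$ of $d^i$. She sets $\iota^i=1$ if $\tilde d^i>2\sqrt\gamma$, and $\iota^i=0$ otherwise. The players then make $\gamma^{-5}$ attempts. A player who has succeeded submits $0$ in all later attempts. The total number $Q$ of queries is polynomial.

A player's \emph{record} is the string of her average answers so far, stopped when she succeeds. A \emph{class} is a maximal set of players with the same record. Classes can only split as time passes. During an attempt, let $\zeta'_{ij}=\zeta_{ij}$ if $i$ and $j$ had the same record at the start of the attempt, and $\zeta'_{ij}=0$ otherwise.

The players can multiply by $G'=\zeta'/N$ as follows. Average answers will lie in $\gamma^4\mathbb Z\cap[-1,1]$, so the number $R$ of possible records has polynomial logarithm. By~\eqref{e:hoef}, we can assign to the records sign sequences of length $m=\lceil2\delta^{-2}\log(2R^2)\rceil$ whose pairwise normalized inner products are at most $\delta$ in absolute value. Let $\sigma^i$ be the sequence assigned to the record of player $i$ at the start of the attempt. In $m$ rounds she sends $\sigma^i_lf^i$, receives $y^i_l$, and computes $m^{-1}\sum_l\sigma^i_ly^i_l$. With exact rounds this would equal
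\[
\frac1N\sum_j\zeta_{ij}f^j\cdot\frac1m\sum_l\sigma^i_l\sigma^j_l,
\]
which is within $\delta$ of $(G'f)^i$. So she has an estimate of $(G'f)^i$ with expected error at most $2\delta$.

This estimate is her local answer to the query $f$. For the average answer, the players run~\eqref{e:gossip} with estimates of the same kind. They then use $p$ new coins as the binary digits of numbers $\omega^i\in[0,1)$, and set
\[
q^i=\gamma^4\big\lfloor\gamma^{-4}g^i_n+\omega^i\big\rfloor,\qquad\text{so that}\quad|q^i-g^i_n|\le\gamma^4.
\]
After the last attempt, a successful player holds the pair $(z^i,b^i)$ from (R1). Any other player takes $z^i=0$ and a fixed $b^i\in B^{\theta_i}(0)$. These pairs are revised once more in Step 5.

\medskip\noindent\textbf{Step 2. Errors are small and few edges are severed.}
Let $\Err$ be $\av{|\tilde d-d|}$ plus the sum, over all queries, of $\av{|y-G'f|}+\av{|g_n-W^nf|}$. Let $\cut^i$ be the sum of $\zeta_{ij}/N$ over the players $j$ whose final record differs from that of $i$. By~\eqref{e:g1},
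\[
\E\,\Err\le\delta+2Q(n+1)\delta.
\]
Given everything before its coins, $\omega^i$ is uniform on the multiples of $2^{-p}$ in $[0,1)$. So the conditional probability that $\omega^i=\omega^j$ and $q^i\ne q^j$ is at most $\gamma^{-4}|g^i_n-g^j_n|+2^{-p}$. Two players with different final records got different answers in some attempt that they started in the same class. By~\eqref{e:g1} and the accuracy of the coins,
\[
\E\av{\cut}\le Q\Big(\gamma^{-4}\big(\sqrt{2/n}+4n\delta\big)+2^{-p}+p\delta\Big).
\]
Choose $n$ and $p$, and then $\delta$, so that $\E\,\Err\le\gamma^6$ and $\E\av\cut\le\gamma^2$, with $\delta\le\gamma$. Since $Q$ does not depend on these parameters, $n$, $p$ and $1/\delta$ can be taken polynomial. By Markov's inequality, with probability at least $1-2\gamma$,
\begin{equation}\label{e:good}
\Err\le\gamma^5\qquad\text{and}\qquad\av\cut\le\gamma.
\end{equation}
In Steps 3 and 4 we work on this event. A class is \emph{large} if its mass is at least $\sqrt\gamma$.

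\medskip\noindent\textbf{Step 3. Every large final class has succeeded.}
Suppose that a large final class has not. Let $[N]=U_0\supseteq U_1\supseteq\cdots$ be the classes containing it after $0,1,\dots$ attempts. There are $\gamma^{-5}$ attempts, so some $e$ satisfies $\mm(U_{e-1}\setminus U_e)\le\gamma^5$. We check~\eqref{e:acc} for $U=U_e$ in attempt $e$, using $\mm(U)\ge\gamma$. First,
\[
\av{|y-Hf|}_U\le\frac{\Err}{\mm(U)}+\mm(U_{e-1}\setminus U)\le2\gamma^4\le\eta.
\]
Second, $\zeta'$ has no edges leaving $U_{e-1}$, so $W^nf-f$ sums to zero over $U_{e-1}$. Its entries are bounded by $2$. Hence
\[
|q-\av f_U|\le\gamma^4+\frac{\Err}{\mm(U)}+\frac{2\,\mm(U_{e-1}\setminus U)}{\mm(U)}\le4\gamma^4\le\eta.
\]
By Lemma~\ref{l:learn}, the players of $U$ succeed. This is a contradiction.

\medskip\noindent\textbf{Step 4. Forecasts are accurate on average.}
Let $\rho^i=\|(Gb)^i-z^i\|\le2$. We distinguish three kinds of players.

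If $\iota^i=0$, then $z^i=0$ and $\rho^i\le d^i\le2\sqrt\gamma+|\tilde d^i-d^i|$. These players contribute at most $3\sqrt\gamma$ to $\av\rho$.

If $\iota^i=1$ and the final class of $i$ is not large, then $d^i\le\sqrt\gamma+\cut^i$. Hence $\cut^i+|\tilde d^i-d^i|>\sqrt\gamma$. By~\eqref{e:good}, these players have mass at most $2\sqrt\gamma$ and contribute at most $4\sqrt\gamma$.

Finally, let $U$ be a large final class. Consider the iteration in which it succeeded, and a test time $t$ of that iteration. This attempt need not satisfy~\eqref{e:acc}, so we use~\eqref{e:g2} instead. Let $f\ge0$ be the vector submitted in the residual query. On $U$ we have $g_n\le2\gamma+\gamma^4$, so
\[
\av{\one_Uf}^2\le(2\gamma+\gamma^4)\av{\one_Uf}+\Err.
\]
Thus $\av{\one_Uf}\le2\gamma+\gamma^4+\gamma^{5/2}\le3\gamma$, that is, $\av{\one_U|y_t-\cl(u_t)|}\le6\gamma$.

For $i\in U$, put $v^i=N^{-1}\sum_{j\in U}\zeta_{ij}b^j$. In the query that produced $y_t$, the members of $U$ submitted $b_t$. The exact local answer is therefore within $\cut^i$ of $v^i_t$, and
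\[
\av{\one_U|v_t-\cl(u_t)|}\le7\gamma+\av{\one_U\cut}.
\]
Both $v^i$ and $\cl(u^i)$ belong to $\conv(\cD\cup\{0\})$, where $\cD$ is the set attached to the model of $U$. Lemma~\ref{l:test} gives
\[
\av{\one_U\|v-\cl(u)\|^2}\le14\gamma+2\av{\one_U\cut}+4\gamma\,\mm(U).
\]
There are at most $\gamma^{-1/2}$ large classes, so these bounds sum to at most $20\sqrt\gamma$. If $\iota^i=1$, then $\rho^i\le\cut^i+\|v^i-\cl(u^i)\|$. Such players in large classes thus contribute at most $\gamma+\sqrt{20}\,\gamma^{1/4}$.

Adding the three contributions, and accounting for the failure of~\eqref{e:good}, we obtain
\begin{equation}\label{e:avg}
\E\av\rho\le C\gamma^{1/4}.
\end{equation}

\medskip\noindent\textbf{Step 5. Removal of the exceptional players.}
Each $b^i$ is determined by a record and a tag. It therefore belongs to a fixed finite set $\cD^*\subseteq\cQ$ with $\log|\cD^*|$ polynomial. Take a polynomial number of test times for $\cD^*$. For each such $t$, the players send $b_t$ in an ordinary round and receive $y_t$.

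Player $i$ chooses $\tilde z^i\in\conv(\cD^*\cup\{0\})$ minimizing the sum of $(\tilde z^i_t-y^i_t)^2$ over the test times. The path $(Gb)^i$ lies in the same convex set, and projection onto a convex set is nonexpansive. Lemma~\ref{l:test} therefore gives, for every $i$,
\begin{equation}\label{e:ind}
\E\|\tilde z^i-(Gb)^i\|^2\le2\delta+4\gamma\le6\gamma.
\end{equation}
If $\|\tilde z^i-z^i\|>\gamma^{1/8}$, she switches to the forecast $\tilde z^i$ and to an element of $B^{\theta_i}(\tilde z^i)$. Otherwise she keeps her pair. Denote the final pairs by $(\bar z^i,\bar b^i)$, and the mass of the players who switch by $F$. By~\eqref{e:avg}, \eqref{e:ind} and Markov's inequality, $\E F\le C\gamma^{1/8}$. For every $i$,
\[
\|(G\bar b)^i-\bar z^i\|\le2F+\|(Gb)^i-\tilde z^i\|+\gamma^{1/8},
\]
and the right side has expectation at most $C\gamma^{1/8}$.

Take $\gamma$ of order $\epsilon^8$, and let $M$ be a polynomial bound for $1/\delta$ and for the numbers of rounds and coins. \qed

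\subsection{Proof of Lemma~\ref{l:coin}}\label{p:coin}

Let $1/\tau=\lceil C_0\delta^{-1}\log N\rceil$, where $C_0$ is a large absolute constant. By the hypothesis on $N$, we may assume that $N\ge\tau^{-6}$. Let $k$ be the integer with $\tau\sqrt N/2<2^k\le\tau\sqrt N$. Then $1\le k\le\log N$.

\medskip\noindent\textbf{Step 1. Unbiased rounds.}
Use the rule~\eqref{e:send} on blocks of even length $n_0=2\lceil3L^2\tau^{-24}\rceil$, with alternating signs $\sigma_t$, and do not clip the result $\hat y$. Since $\varphi$ depends only on the action, the conditional law of $\hat y$ given the past depends only on $f$. Replacing $f$ by $-f$ turns it into the law of $-\hat y$, as one sees by exchanging odd and even periods.

The last term of~\eqref{e:dec} now vanishes, and $\hat Z_t$ is the conditional mean of $Z_t$. Apply Hoeffding's lemma first to the signals and then to the actions, using $|Gv|_2\le|v|_2$ for the Euclidean norm. The error $e=\hat y-Gf$ satisfies
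\begin{equation}\label{e:subg}
\E[\exp(v\cdot e)\mid\text{past}]\le\exp\Big(\frac{5L^2}{2n_0}|v|_2^2\Big)\le\exp\big(\tfrac12\tau^{24}|v|_2^2\big),\qquad v\in\R^N.
\end{equation}

\medskip\noindent\textbf{Step 2. The rule.}
The players send $1$, receive $\hat d$, and set $w=\max\{\hat d,0\}+2\tau$. Each takes a fresh sign $x^i_0\in\{-1,1\}$ from her private seed. For $l<k$, they send $\cl(x_l)$, receive $\hat y_l$, and set $x_{l+1}=2\hat y_l/w$. They then run $n=\tau^{-8}$ steps of~\eqref{e:gossip} on $\zeta'=\zeta$, starting from $\cl(x_k)$, and obtain a vector $g$. The bit $s^i$ is $1$ if $g^i>0$ and $0$ if $g^i<0$. If $g^i=0$, it is a fresh private bit.

The vector $s$ is independent of all earlier play. By the symmetry in Step 1, $g$ and $-g$ have the same law, so each bit is fair. The rule takes at most $C\tau^{-32}$ periods. It remains to bound the disagreement between neighbors.

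\medskip\noindent\textbf{Step 3. The amplification is linear with high probability.}
Condition on $\hat d$, and suppose that the event $\Omega=\{\max_i|\hat d^i-d^i|\le\tau\}$ holds. Then $d+\tau\le w\le d+3\tau$. The matrix $A=\diag(w)^{-1}G$ has nonnegative entries at most $1/(N\tau)$ and row sums at most $1$. The same holds for its positive powers, whose rows thus have squared Euclidean norm at most $1/(N\tau)$.

Let $e_m$ be the error in $\hat y_m$. As long as clipping has had no effect,
\begin{equation}\label{e:lin}
x_l=2^lA^lx_0+\xi_l,\qquad\xi_l:=\sum_{m<l}2^{l-m}A^{l-1-m}(e_m/w).
\end{equation}
Let $1\le l\le k$. By~\eqref{e:subg}, each coordinate of $\xi_l$ is sub-Gaussian conditionally on $x_0$, with variance proxy at most
\[
\tau^{22}\Big(4+\frac43\cdot\frac{4^k}{N\tau}\Big)\le6\tau^{22}.
\]
Each coordinate of $2^lA^lx_0$ has variance proxy at most $4^k/(N\tau)\le\tau$. The right side of~\eqref{e:lin} therefore has proxy at most $2\tau$ in each coordinate.

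Let $\Omega'\subseteq\Omega$ be the event that all these coordinates lie in $[-1,1]$ for all $l\le k$. On $\Omega'$ no $x_l$ is clipped. A union bound, which also covers the failure of $\Omega$, gives
\[
1-\PP(\Omega')\le2N(k+1)e^{-1/(4\tau)}\le\delta/2
\]
for large $C_0$. On $\Omega$, put $\bar g=2^kW^nA^kx_0$. By~\eqref{e:g1} and~\eqref{e:lin},
\begin{equation}\label{e:close}
\E\big[\one_{\Omega'}\av{|g-\bar g|}\big]+\E\frac1{N^2}\sum_{i,j}\zeta_{ij}|g^i-g^j|\le6n\tau^{12}+3\tau^{11}+\sqrt{2/n}\le11\tau^4.
\end{equation}

\medskip\noindent\textbf{Step 4. The amplified value is rarely near zero.}
We continue to condition on $\hat d$, within $\Omega$. Let $f=A^k\one\in[0,1]^N$ and $U=\{i:(W^nf)^i<\tau\}$. By~\eqref{e:g2}, $\av{\one_Uf}\le\tau$. For $v\ge0$, the symmetry of $\zeta$ gives $\av{w\,Av}=\av{dv}\le\av{wv}$. Since $\one-f=\sum_{l<k}A^l((w-d)/w)$, it follows that $\av{d(\one-f)}\le k\av{w-d}\le3k\tau$. Hence
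\begin{equation}\label{e:U}
\av{d\,\one_U}\le(3k+1)\tau.
\end{equation}
For $i\notin U$, the variable $\bar g^i$ is a linear combination of independent signs. Its coefficients lie between $0$ and $2^k/(N\tau)\le\tau^3$, and they sum to at least $2^k\tau$. Its standard deviation is thus at least $2^k\tau/\sqrt N\ge\tau^2/2$. By the Berry--Esseen theorem, $\PP(|\bar g^i|\le2\tau^3\mid\hat d)\le c\tau$.

If $|\bar g^i|>2\tau^3$, $|g^i-\bar g^i|<\tau^3$ and $|g^i-g^j|<\tau^3$, then $s^i=s^j$. Combining this with~\eqref{e:close}, \eqref{e:U} and Markov's inequality, we obtain
\[
\frac1{N^2}\sum_{i,j}\zeta_{ij}\,\PP(s^i\ne s^j)\le\frac\delta2+(3k+1)\tau+c\tau+11\tau\le\delta
\]
for large $C_0$. \qed

\end{document}
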